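\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb}
\def\eop{\hfill$\Box$\medskip}
\newtheorem{Theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{On the Linear Programming Hardness of Preemptive Scheduling of Unrelated Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The preemptive makespan on unrelated machines is usually minimized in two stages. A linear program distributes the jobs among the machines, and a schedule respecting this distribution is then constructed. Vakhania proposed a combinatorial procedure for the second stage when jobs have release times. We show that this procedure is not always optimal, and that any exact replacement has to solve general linear programs. The feasibility of a linear program with $L$ binary digits of data reduces in $O(L)$ time to deciding whether a given distribution can be scheduled with makespan 3. This holds even if the release times are 0, 1 and 2, all job parts have unit length, and no job or machine has more than three parts. The restricted problem is P-complete, and the optimal makespan can have a denominator exponential in the number of parts. We also show that the first stage is as hard as linear programming, already without release times and with at most three eligible machines per job: a given makespan can be tested in strongly polynomial time if and only if the feasibility of every linear program can. In contrast, the second-stage test is a maximum flow problem for two release times, and the first-stage test is strongly polynomial for two eligible machines per job and no release times.
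\end{abstract}

\section{Introduction}

Preemptive scheduling of unrelated machines is a classical application of linear programming. In problem $R|r_j;pmtn|C_{\max}$, $n$ jobs are to be processed on $m$ machines. Job $j$ is available from its {\em release time} $r_j\ge0$ and would take time $p_{ij}$ on machine $i$. The machine is {\em eligible} for the job if $p_{ij}<\infty$. A job may be interrupted at any moment and continued on any machine. No machine handles two jobs at once, and no job runs on two machines at once. If job $j$ spends time $t_{ij}$ on machine $i$, it is completed when $\sum_i t_{ij}/p_{ij}=1$. The goal is to minimize the {\em makespan}, the time at which the last job is completed.

A non-negative matrix $T=(t_{ij})$ that satisfies these equations is a {\em distribution}, and its positive entries are {\em job parts}. A schedule {\em respects} $T$ if it has exactly these total times. For simultaneously released jobs, Lawler and Labetoulle \cite{ll} obtain an optimal distribution from a linear program. They turn it into a schedule by the matching method of Gonzalez and Sahni \cite{gs}. We call these the {\em distribution stage} and the {\em scheduling stage}.

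Vakhania \cite{v} studies this scheme in the presence of release times. He strengthens the linear program and treats distributions with few preempted parts. He also extends the matching method, with the aim of scheduling any distribution optimally within the same time complexity. We ask how far this approach can go. A small example in Section 2 shows that the extended procedure can miss the optimum. Our main results show what it would take to repair it, or to dispense with linear programming in the other stage.

By {\em linear feasibility} we mean deciding whether a system
\begin{equation}\label{LF}
Ax=b,\qquad x\ge0
\end{equation}
with integer data has a solution. We assume that $A$ has no zero row or column and is given by a list of its non-zero entries. Let $N$ be the number of non-zero entries of $A$ and $b$, and $L$ the total number of their binary digits. Running times refer to a random access machine with words of logarithmic length. An algorithm is {\em strongly polynomial} if its number of arithmetic operations and comparisons is polynomial in the number of input entries, and all intermediate numbers have polynomial length. Whether linear feasibility has such an algorithm is a well-known open question, cf.\ \cite{smale}.

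In Section 3 we reduce linear feasibility to the scheduling stage in $O(L)$ time. The distribution has only unit parts, at most three per job and per machine, and three release times. It is optimal for both programs proposed in \cite{v}. Thus an exact linear or quadratic time procedure for the scheduling stage would solve linear feasibility in linear or quadratic time. We also obtain an unconditional bound: an exact description of the schedulable distributions by integer inequalities, without extra variables, needs exponentially large coefficients.

In Section 4 we reduce linear feasibility to $R|pmtn|C_{\max}$ with three eligible machines per job, using $O(N)$ arithmetic operations. So a strongly polynomial algorithm for the problem of Lawler and Labetoulle would give one for linear feasibility. Section 5 gives efficient tests of a given makespan when ``three release times'' or ``three eligible machines'' is replaced by two, and for acyclic distributions.

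We close this section with earlier related work. The scheduling stage is the open shop problem $O|r_j;pmtn|C_{\max}$. Cho and Sahni \cite{cs} formulated it as a linear program, and Lawler, Lenstra and Rinnooy Kan \cite{llr} solved the two-machine case combinatorially. The constraint matrix has entries $0,\pm1$, so the problem is strongly polynomial by the theorem of Tardos \cite{t}. This is why Section 3 measures size by $L$, whereas Section 4 uses $N$.

Itai \cite{itai} proved that two-commodity flow is equivalent to linear programming, and Ding, Kyng and Zhang \cite{dkz} made the reduction nearly linear. Closest to Section 3 is the theorem of De Loera and Onn \cite{do} that every rational polytope is a three-way transportation polytope with three layers. In scheduling terms, they may prescribe the load of every job and every machine in each of three periods. We have only release times at our disposal, and we obtain unit data, degree three and linear size. The integer counterparts are NP-complete, as shown by Even, Itai and Shamir \cite{eis} for three-period timetables and by Asratian and Kamalian \cite{ak} for sequential edge colorings.

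We borrow the binary expansion of coefficients from \cite{itai,do}. Doubling a graph and attaching pendant edges are familiar devices in coloring reductions. Section 4 passes through networks with proportional splitting, whose generality was observed by Koene \cite{k}. We are not aware of an earlier proof that either scheduling problem is as hard as linear programming.

\section{Linear programs for the two stages}

We use the following theorem of Gonzalez and Sahni \cite{gs}. If all row and column sums of a non-negative matrix are at most $\ell$, then its entries can be scheduled preemptively in any interval of length $\ell$ in which the jobs concerned are available. Hence, without release times, a schedule of makespan at most $C$ exists if and only if some distribution satisfies
\begin{equation}\label{lp2}
\sum_j t_{ij}\le C\quad(i=1,\dots,m),\qquad \sum_i t_{ij}\le C\quad(j=1,\dots,n).
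\end{equation}
Minimizing $C$ over these distributions is the program of \cite{ll}, called LP2 in \cite{v}. Program LP3 of \cite{v} adds the first of the inequalities
\begin{equation}\label{lp3}
r_j+\sum_i t_{ij}\le C,\qquad r_j+\sum_{l:\,r_l\ge r_j}t_{il}\le C
\end{equation}
for every job $j$. Program MILP of \cite{v} adds, in addition, the second one for every part $(i,j)$.

An exact treatment of release times uses more variables. Let $\tau_0<\dots<\tau_{K-1}$ be the distinct release times, let $\tau_K=C\ge\tau_{K-1}$, and put $\ell_k=\tau_k-\tau_{k-1}$.

\begin{lem}[\cite{cs}]\label{int}
A distribution $T$ can be scheduled with makespan at most $C$ if and only if there are numbers $\theta_{ijk}\ge0$, $k=1,\dots,K$, with
\begin{equation}\label{theta}
\sum_k\theta_{ijk}=t_{ij},\quad \sum_j\theta_{ijk}\le\ell_k,\quad \sum_i\theta_{ijk}\le\ell_k,\quad \theta_{ijk}=0\ \text{ if } r_j>\tau_{k-1}.
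\end{equation}
\end{lem}
Proof. Given a schedule, let $\theta_{ijk}$ be the time that job $j$ spends on machine $i$ in $[\tau_{k-1},\tau_k]$. For the converse, apply the theorem of Gonzalez and Sahni to each interval.\eop

In particular, for rational data the least makespan $C^*(T)$ of a schedule respecting $T$ exists and is rational. If the distribution is left variable, (\ref{theta}) gives an exact linear program for $R|r_j;pmtn|C_{\max}$. It is the maximum lateness program of \cite{ll} with time reversed. The doubts expressed in \cite{v} about exact linear programs therefore do not apply once interval variables are allowed.

\medskip
{\bf Example 1.} There are two machines. Job 1 is released at time 0 and has a unit part on each of them. Jobs 2 and 3 are released at time 1 and consist of one unit part, on machines 1 and 2 respectively. Inequalities (\ref{lp2}) and (\ref{lp3}) hold with $C=2$.

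At most one of the four units is processed before time 1, so $C^*(T)\ge5/2$. This bound is attained. Machine 1 runs job 1 in $[0,\frac12]$ and $[1,\frac32]$, and job 2 in $[\frac32,\frac52]$. Machine 2 runs job 1 in $[\frac12,1]$ and $[2,\frac52]$, and job 3 in $[1,2]$.

The procedure of \cite[Section 7.1]{v} advances time by an entry of the current matrix, by the slack of a row or column, or up to the next release time. Here all such steps are integers. So, however ties are broken, it cannot finish before time 3.\eop

\section{Hardness of the scheduling stage}

Call a distribution, together with its release times, {\em simple} if all parts have length 1, every job and every machine has at most three parts, and all release times belong to $\{0,1,2\}$.

\begin{Theorem}\label{A}
From a system (\ref{LF}) one can construct, in $O(L)$ time, an instance of $R|r_j;pmtn|C_{\max}$ and a simple distribution $T$ with $O(L)$ parts such that
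\begin{enumerate}
\item[(i)] $T$ is optimal for LP2, LP3 and MILP, with value 3;
\item[(ii)] $C^*(T)=3$ if and only if (\ref{LF}) has a solution.
\end{enumerate}
\end{Theorem}
Proof. We pass from (\ref{LF}) to a system of additions, then to a fractional edge coloring, and then to a distribution.

\medskip
{\em Step 1: an elementary system.} An {\em elementary system} has variables ranging over $[0,1]$ and equations of the forms $x=y+z$ and $y+w=1$. A variable may occur several times in one equation.

Let $A$ have $q$ columns, and let $\Pi$ be the product of $1+|a|$ over the non-zero entries $a$ of $A$ and $b$. The terms of a determinant are products over distinct sets of entries. Hence every subdeterminant of $(A\,|\,b)$ is at most $\Pi\le2^L$ in absolute value. By Cramer's rule,
\begin{equation}\label{box}
\text{if (\ref{LF}) has a solution, it has one in } [0,\Pi]^q.
\end{equation}
The coordinates of that solution sum to at most $q2^L\le4^L$. So (\ref{LF}) is solvable if and only if there are $u_0,\dots,u_{q+1}\ge0$ with sum 1 and
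\begin{equation}\label{hom}
A(u_1,\dots,u_q)^{\top}-bu_0=0,\qquad u_1+\dots+u_{q+1}-4^Lu_0=0.
\end{equation}
Indeed, these conditions force $u_0=1/(4^L+1)$, and the correspondence is $x_l=u_l/u_0$. The coefficients of (\ref{hom}) have $O(L)$ digits in total.

Elementary equations provide the constant $o=0$ through $o=o+o$, and the constant $e=1$ through $e+o=1$. They express equality by $x=y+o$ and halving by $x=y+y$. A sum of distinct variables $u_l$ is formed by a chain of additions. We require the sum of all $u_l$ to equal $e$, so that all partial sums lie in $[0,1]$.

Consider an equation $\sum_l a_lu_l=0$ of (\ref{hom}) whose longest coefficient has $d$ digits. For $k=0,\dots,d-1$, let $\sigma_k$ be the sum of those $u_l$ for which $a_l>0$ and the binary expansion of $a_l$ contains $2^k$. Put
\[
h_0=0,\qquad h_{k+1}=h_k/2+\sigma_k/2 .
\]
All these values lie in $[0,1]$, and $h_d=2^{-d}\sum_{a_l>0}a_lu_l$. Do the same for the absolute values of the negative coefficients, and equate the two results. The number of elementary equations used is proportional to the number of digits in the original equation. We obtain an elementary system of size $O(L)$ that is solvable exactly when (\ref{LF}) is.

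\medskip
{\em Step 2: a fractional edge coloring.} This step and the next apply to any non-empty elementary system. A {\em block} $(x,y,z,w)$ stands for the two equations $x=y+z$ and $y+w=1$. Replace each equation $x=y+z$ by a block with a new variable $w$. Replace each equation $y+w=1$ by the block $(y,y,z,w)$ with a new variable $z$. This does not affect solvability.

We build a graph $G$ with three edges at every vertex. Some edges have only one end; we call them {\em half-edges}. An edge is either untyped or has a {\em type} $c\in\{1,2,3\}$. A {\em coloring} of $G$ gives each edge a non-negative vector in $\mathbb R^3$ with coordinate sum 1. The vectors at every vertex must add up to $(1,1,1)$, and coordinate $c$ must vanish on edges of type $c$. An edge of type $c$ therefore carries $\varphi_c(s)$ for some {\em signal} $s\in[0,1]$, where
\[
\varphi_1(s)=(0,1-s,s),\qquad \varphi_2(s)=(s,0,1-s),\qquad \varphi_3(s)=(1-s,s,0).
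\]

For a variable with $d$ occurrences in the blocks, take a path $v_1,\dots,v_{3d}$. Vertex $v_k$ has an {\em outer} edge of type $k$, a left edge of type $k+1$ and a right edge of type $k+2$, with types taken modulo 3. The right edge of $v_k$ is the left edge of $v_{k+1}$. Since
\[
\varphi_1(s_1)+\varphi_2(s_2)+\varphi_3(s_3)=(1+s_2-s_3,\ 1+s_3-s_1,\ 1+s_1-s_2),
\]
the conditions at these vertices say exactly that all their edges carry the same signal. This signal is the value of the variable.

For a block $(x,y,z,w)$, take two vertices $P$ and $Q$ joined by an untyped edge. Attach to $P$ an outer edge of type 3 from the path of $x$ and one of type 2 from the path of $y$. Attach to $Q$ an outer edge of type 3 from the path of $z$ and one of type 1 from the path of $w$. The $l$th occurrence of a variable uses whichever of $v_{3l-2},v_{3l-1},v_{3l}$ has the required outer type. The unused outer edges, and the edges at both extremities of each path, remain half-edges. The graph has no loops or parallel edges.

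Vertices $P$ and $Q$ require the untyped edge to carry, respectively,
\begin{align*}
(1,1,1)-\varphi_3(x)-\varphi_2(y)&=(x-y,\ 1-x,\ y),\\
(1,1,1)-\varphi_3(z)-\varphi_1(w)&=(z,\ w-z,\ 1-w).
\end{align*}
These vectors agree if and only if $x=y+z$ and $y+w=1$. In that case both equal $(z,1-x,y)$, which is non-negative and has sum 1. So $G$ has a coloring if and only if the elementary system is solvable.

We now move the types from edges to vertices. Next to each end of each edge of type $c$, insert a new vertex of degree two and give it type $c$. Call the resulting graph $H$. Put $\chi_v=(1,1,1)$ for an original vertex $v$. For a vertex of type $c$, let $\chi_v$ be this vector with coordinate $c$ replaced by 0. A coloring of $H$ gives each edge a non-negative vector with sum 1, so that the vectors at each vertex $v$ add up to $\chi_v$.

The three pieces of a subdivided edge of type $c$ must carry $\varphi_c(s)$, $\varphi_c(1-s)$, $\varphi_c(s)$ for some $s\in[0,1]$. The two pieces of a subdivided half-edge must carry $\varphi_c(s)$, $\varphi_c(1-s)$. The inserted vertices impose nothing else. Hence $H$ has a coloring if and only if $G$ has one. Note that no vertex of $H$ has two half-edges.

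\medskip
{\em Step 3: the distribution.} Every vertex $v$ of $H$ yields a job $J_v$ and a machine $M_v$. An edge $uv$ yields a unit part of $J_u$ on $M_v$ and a unit part of $J_v$ on $M_u$. A half-edge at $v$ yields a unit part of $J_v$ on $M_v$. These are the {\em main} parts. Job $J_v$ is released at time 0 unless stated otherwise. Each auxiliary job below consists of a single unit part.
\begin{itemize}
\item If $v$ has type 1, then $J_v$ is released at time 1.
\item If $v$ has type 2, then $M_v$ receives an auxiliary job released at time 1. In addition, $J_v$ gets a third unit part on a new machine, and that machine receives an auxiliary job released at time 2.
\item If $v$ has type 3, then $M_v$ receives an auxiliary job released at time 2.
\end{itemize}
Let $p_{ij}$ be the number of parts of job $j$ if it has a part on machine $i$, and $\infty$ otherwise. The parts then form a simple distribution $T$.

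Every machine has at most one part of a job with a positive release time. A job released at time 1 has at most two parts, and a job released at time 2 has one. So (\ref{lp2}) and (\ref{lp3}) hold with $C=3$. The job of an original vertex has length 3 in every distribution. This proves (i), and also $C^*(T)\ge3$.

Call $[k-1,k]$ {\em slot} $k$. Suppose that $H$ has a coloring. Divide every main part among the three slots according to the vector of its edge. The main parts of $J_v$, and those on $M_v$, then have slot loads $\chi_v$. Place each auxiliary job in the slot that begins at its release time. For $v$ of type 2, place the third part of $J_v$ in slot 2. Now (\ref{theta}) holds with $C=3$, so $C^*(T)=3$.

Conversely, take a schedule of makespan 3 that respects $T$. Let $X_v(k)$ be the amount of the main parts of $J_v$ processed by time $k$. Let $Y_v(k)$ be the corresponding amount on $M_v$, and let $Z_v(k)$ be the sum of the first $k$ coordinates of $\chi_v$. We claim that
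\begin{equation}\label{sand}
X_v(k)\le Z_v(k)\le Y_v(k),\qquad k=1,2,3.
\end{equation}
For $k=3$ all three numbers equal the degree of $v$. For $k=1,2$ there are four cases.
\begin{itemize}
\item Original vertex: $Z_v(k)=k$. No job receives more than $k$ units by time $k$, and $M_v$ is never idle.
\item Type 1: $Z_v(k)=k-1$. Job $J_v$ does not start before time 1. Machine $M_v$ processes at most $3-k$ of its two units after time $k$.
\item Type 2: $Z_v(k)=1$. The third part of $J_v$ must be completed by time 2, so $X_v(1)\le X_v(2)\le1$. The auxiliary job on $M_v$ leaves only one unit of $[1,3]$ for the main parts, so $Y_v(2)\ge Y_v(1)\ge1$.
\item Type 3: $Z_v(k)=k$. The bound on $X_v$ is trivial. The auxiliary job occupies $M_v$ in slot 3, so the main parts on $M_v$ fill $[0,2]$.
\end{itemize}
Both $\sum_vX_v(k)$ and $\sum_vY_v(k)$ equal the total amount of main parts processed by time $k$. Hence all inequalities in (\ref{sand}) are equalities. The main parts of $J_v$, and those on $M_v$, therefore have slot loads exactly $\chi_v$.

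Each part has a vector of three slot amounts. Give each edge of $H$ the average of the vectors of its two parts, and each half-edge the vector of its single part. The sum at $v$ is then $(\chi_v+\chi_v)/2=\chi_v$, so this is a coloring. This proves (ii). All three steps take linear time.\eop

\begin{cor}\label{time}
Consider the problem of deciding whether $C^*(T)\le3$ for a simple distribution $T$ with $E$ parts. For every $\gamma\ge1$, it is solvable in $O(E^\gamma)$ time if and only if linear feasibility is solvable in $O(L^\gamma)$ time. It is P-complete under logarithmic space reductions.
\end{cor}
Proof. One implication is Theorem \ref{A}. For the other, system (\ref{theta}) with slack variables has $O(E)$ digits. This also shows membership in P.

Evaluating a Boolean circuit is P-complete \cite{lad}. A circuit translates into an elementary system gate by gate. Its inputs are the constants of Step 1, and negation is $y+w=1$. A gate $z=x\wedge y$ becomes $x=z+u$, $y=z+v$, $s=x+v$ with new variables $u,v,s\in[0,1]$. These equations say that $x+y-1\le z\le\min\{x,y\}$, which for Boolean $x,y$ means $z=xy$. Finally, equate the output to 1. Steps 2 and 3 only count occurrences and make local replacements, so they work in logarithmic space.\eop

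Without release times, $C^*(T)$ is a row or column sum of $T$. The next corollary shows that no strengthening of (\ref{lp2}) and (\ref{lp3}) with small coefficients can be exact for three release times.

\begin{cor}\label{prec}
For every $k\ge1$ there is a simple distribution $T$ with $O(k)$ parts and
\[
3<C^*(T)\le3+2^{-k}.
\]
In particular, the denominator of $C^*(T)$ is at least $2^k$. Moreover, suppose that linear inequalities in the variables $t_{ij}$ and $C$, with integer coefficients and constant terms, describe exactly which distributions of this instance can be scheduled by time $C$. Then one of them has a coefficient of absolute value at least $2^k$.
\end{cor}
Proof. Apply Steps 2 and 3 to the system
\[
o=o+o,\quad x_0+o=1,\quad x_{l-1}=x_l+x_l\ \ (l=1,\dots,k),\quad x_k=o+o .
\]
It has no solution, so $C^*(T)>3$. Put $\varepsilon=2^{-k}$. The values $o=0$ and $x_l=2^{-l}$ extend to values that satisfy all blocks except the last, $(x_k,o,o,w)$. In that block take $w=1$, and give the untyped edge the vector $(0,1,0)$. The only violated condition is at its vertex $P$, where the sum is $(1-\varepsilon,1+\varepsilon,1)$. Divide the parts among the slots as in Step 3, lengthen slot 2 by $\varepsilon$, and delay slot 3 accordingly. The theorem of Gonzalez and Sahni gives a schedule that ends by $3+\varepsilon$.

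The integer point $(T,3)$ violates some inequality of an exact description by at least 1. The point $(T,3+\varepsilon)$ satisfies it. So the coefficient of $C$ in this inequality is at least $1/\varepsilon$ in absolute value.\eop

\section{Hardness of the distribution stage}

In this section all jobs are released at time 0. We use rational processing times. Multiplying them and the makespan bound by the product of their denominators makes them integers of polynomial length.

\begin{Theorem}\label{B}
From a system (\ref{LF}) one can construct an instance of $R|pmtn|C_{\max}$ whose optimal makespan is at most 1 if and only if (\ref{LF}) has a solution. The instance has $O(N)$ jobs and machines, and at most three eligible machines per job. The construction takes $O(N)$ arithmetic operations on numbers of polynomial length. The equivalence remains true if the infinite processing times are replaced by any numbers that are at least 3.
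\end{Theorem}
Proof. By (\ref{box}), after dividing $b$ by $\Pi$ we may look for a solution in $[0,1]^q$. Next divide $A$ and $b$ by $4\sum_{h,l}|a_{hl}|$. We now have a system
\begin{equation}\label{scaled}
Ax=b,\qquad x\in[0,1]^q,
\end{equation}
in which the absolute values in each row and each column of $A$ sum to at most $1/4$.

\medskip
{\em Step 1: a network of splitters.} A {\em splitter} has a tail $v_0$, heads $v_1$ and $v_2$, and a ratio $\lambda\in(0,1]$. When it carries a flow $f\ge0$, it takes $f$ from $v_0$ and delivers $\lambda f$ to $v_1$ and $(1-\lambda)f$ to $v_2$. Each node $v$ has a demand $d_v$. A flow is {\em feasible} if inflow minus outflow equals $d_v$ at every node.

For row $h$, create nodes $h^+$ and $h^-$ with demands
\[
d_{h^+}=b_h+\sum_{l:\,a_{hl}<0}|a_{hl}|,\qquad d_{h^-}=-b_h+\sum_{l:\,a_{hl}>0}a_{hl}.
\]
If one of them is negative, (\ref{scaled}) has no solution, and we output one machine and one job of length 2. Otherwise both demands lie in $[0,1/4]$.

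Let the non-zero entries of column $l$ have absolute values $a_1,\dots,a_d$, and put $s_k=a_k+\dots+a_d$. Create a source with demand $-s_1$, and two chains of $d$ splitters that start at this source. In either chain the $k$th splitter has ratio $a_k/s_k$. For $k<d$, its second head is a new node of demand 0, which is the tail of the next splitter. The last splitter has ratio 1, and its two heads coincide. Suppose that the $k$th entry lies in row $h$. In the first chain, the first head of the $k$th splitter is $h^+$ if the entry is positive and $h^-$ if it is negative. In the second chain it is the other of these two nodes.

In a feasible flow, the source sends $s_1x_l$ into the first chain and $s_1(1-x_l)$ into the second, for some $x_l\in[0,1]$. The $k$th splitters then deliver $a_kx_l$ and $a_k(1-x_l)$ to their first heads. So $h^+$ receives $d_{h^+}+(Ax-b)_h$, and $h^-$ receives $d_{h^-}-(Ax-b)_h$. Feasible flows thus correspond exactly to solutions of (\ref{scaled}), and in such a flow no splitter carries more than $1/4$. Note also that $\sum_vd_v=0$.

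\medskip
{\em Step 2: the scheduling instance.} Every node is a machine, and every splitter $g$ has three machines $g_0,g_1,g_2$ of its own. Each machine $i$ gets a weight $\alpha_i$ and a capacity $\kappa_i$. Here $\lambda$ is the ratio of $g$, and $n_v\le2$ is the number of splitters with tail $v$:
\[
\begin{array}{c|cccc}
i & \text{node } v & g_0 & g_1 & g_2\\ \hline
\alpha_i & 1 & 1/(2-\lambda) & 1 & 1/2\\
\kappa_i & d_v+n_v/4 & 1 & 1/4 & 1/2
\end{array}
\]
All capacities lie in $[0,1]$. Each job $j$ gets two numbers $\beta_j$ and $\omega_j$. In the next table $v_0,v_1,v_2$ are the tail and the heads of $g$:
\[
\begin{array}{l|ccc}
\text{job } j & \text{eligible machines} & \beta_j & \omega_j\\ \hline
\text{long job of } g & g_0,g_1,g_2 & 1 & 1+\alpha_{g_0}\\
\text{connector } k \text{ of } g\ \ (k=0,1,2) & g_k,v_k & 0 & 1/4\\
\text{filler of machine } i \ \ (\text{if }\kappa_i<1) & i & 0 & \alpha_i(1-\kappa_i)
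\end{array}
\]
On the listed machines put $p_{ij}=\omega_j/(\alpha_i+\beta_j)$. Thus a filler takes time $1-\kappa_i$, and a connector takes time $1/4$ on its node machine. On all other pairs $p_{ij}\ge3$. For these pairs $\omega_j/p_{ij}<\alpha_i+\beta_j$, because $\omega_j\le1+\beta_j$ and $\alpha_i\ge1/2$.

The node capacities add up to $1/4$ per splitter. Hence $\sum_i\alpha_i\kappa_i=\sum_g(\alpha_{g_0}+3/4)$, and
\begin{equation}\label{bal}
\sum_j\omega_j=\sum_i\alpha_i(1-\kappa_i)+\sum_g\left(1+\alpha_{g_0}+\tfrac34\right)=\sum_i\alpha_i+\sum_j\beta_j .
\end{equation}

Suppose that a distribution satisfies (\ref{lp2}) with $C=1$. Then
\[
\sum_j\omega_j=\sum_{i,j}\frac{\omega_j}{p_{ij}}\,t_{ij}\le\sum_{i,j}(\alpha_i+\beta_j)\,t_{ij}\le\sum_i\alpha_i+\sum_j\beta_j .
\]
By (\ref{bal}), equality holds throughout. So only the listed machines are used, every machine has load 1, and every long job has total length 1.

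Let the long job of $g$ spend times $t_0,t_1,t_2$ on $g_0,g_1,g_2$, and put $f=(1-t_0)/(2-\lambda)\ge0$. Its length and its completion give
\[
t_0+t_1+t_2=1,\qquad (1+\alpha_{g_0})t_0+2t_1+\tfrac32t_2=1+\alpha_{g_0}.
\]
These equations are equivalent to $t_1+t_2=(2-\lambda)f$ and $t_1+t_2/2=f$, which yield the first row of the following table. The second row holds because $g_0,g_1,g_2$ have load 1. The third holds because the connectors are completed.
\begin{equation}\label{times}
\begin{array}{l|ccc}
 & k=0 & k=1 & k=2\\ \hline
\text{long job on } g_k & 1-(2-\lambda)f & \lambda f & 2(1-\lambda)f\\
\text{connector } k \text{ on } g_k & (2-\lambda)f & \frac14-\lambda f & \frac12-2(1-\lambda)f\\
\text{connector } k \text{ on } v_k & \frac14-f & \lambda f & (1-\lambda)f
\end{array}
\end{equation}
Regard $f$ as the flow of $g$. By the third row, the connectors load node machine $v$ with $n_v/4$ plus its inflow minus its outflow. This load equals $\kappa_v=d_v+n_v/4$, so the flow is feasible.

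Conversely, given a feasible flow, assign times by (\ref{times}) and put every filler on its machine. Since $0\le f\le1/4$, all times are non-negative. Every job is completed and has length at most 1, and every machine has load 1. So (\ref{lp2}) holds with $C=1$.\eop

\begin{cor}
Deciding whether an instance of $R|pmtn|C_{\max}$ has a schedule of makespan at most $C$ is possible in strongly polynomial time if and only if linear feasibility is. This holds both for instances with at most three eligible machines per job and for instances with all processing times finite.
\end{cor}
Proof. Theorem \ref{B} gives one implication, and formulation (\ref{lp2}) gives the other.\eop

\begin{cor}
There is a fixed finite set $F$ such that linear feasibility reduces in $O(L)$ time to the same decision problem with $C=1$, at most three eligible machines per job, and all finite processing times in $F$.
\end{cor}
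Proof. Start from the elementary system in the proof of Theorem \ref{A}. Give every occurrence of a variable its own copy, and link consecutive copies by equations $x'-x''=0$. All coefficients are now $\pm1$, with at most three in each row and column, and the right-hand sides are 0 or 1. Dividing by 12 gives a system of the form (\ref{scaled}). In its network all ratios belong to $\{1/3,1/2,1\}$. Unless the system is rejected at once, all demands are multiples of $1/12$ in $[-1/4,1/4]$. So only finitely many processing times can occur.\eop

\section{Cases that need no general linear programming}

The following cases lie just outside the range of Theorems \ref{A} and \ref{B}. The first and the last follow directly from known results, and we record them to mark the boundary.

A distribution is {\em acyclic} if its parts form a forest when viewed as edges between jobs and machines. This includes the distributions of \cite[Section 4]{v}, in which each machine holds at most one part of a preempted job.

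\begin{Theorem}\label{easy}
Let a bound $C$ on the makespan be given.
\begin{enumerate}
\item[(a)] With two distinct release times, one maximum flow computation decides whether $C^*(T)\le C$.
\item[(b)] For an acyclic distribution with $E$ parts and $K$ distinct release times, $O(EK)$ arithmetic operations and comparisons decide whether $C^*(T)\le C$.
\item[(c)] Without release times, and with at most two eligible machines per job, the existence of a schedule of makespan at most $C$ can be decided in strongly polynomial time.
\end{enumerate}
\end{Theorem}
Proof. We may assume that $C$ is at least the largest release time.

(a) Substitute $\theta_{ij2}=t_{ij}-\theta_{ij1}$ in (\ref{theta}). What remains are lower and upper bounds on the entries, row sums and column sums of one matrix. This is a feasible flow problem.

(b) Root every tree, and put a fictitious edge of length 0 above each root. For an edge $e$ of length $t_e$, a {\em profile} consists of amounts $\theta_{ek}\in[0,\ell_k]$ with sum $t_e$. Write $Y_e(k)=\theta_{e1}+\dots+\theta_{ek}$ for $k=0,\dots,K$. A profile {\em extends} if the edges below $e$ have profiles that, together with it, satisfy (\ref{theta}) at all vertices below $e$.

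Working upwards, we either find that (\ref{theta}) has no solution, or compute numbers $B_e(0),\dots,B_e(K)\ge0$ with the following properties.
\begin{itemize}
\item If the lower end of $e$ is a machine, then $B_e$ is non-decreasing and $B_e(K)=t_e$. A profile extends if and only if $Y_e(k)\ge B_e(k)$ for all $k$.
\item If the lower end of $e$ is a job, then $B_e$ is non-increasing and $B_e(0)=t_e$. A profile extends if and only if $t_e-Y_e(k)\ge B_e(k)$ for all $k$.
\end{itemize}
Let $S(k)$ be the sum of $B_c(k)$ over the edges $c$ immediately below $e$. If the lower end of $e$ is job $j$, a profile extends if and only if
\[
Y_e(k)+S(k)\le\max\{0,\tau_k-r_j\},\qquad k=0,\dots,K.
\]
Necessity is clear. For sufficiency, regard $B_c(k)-B_c(k-1)$ as work on $c$ that is due at $\tau_k$. Starting at $r_j$, fill the time that $e$ leaves free for job $j$ with this work, in order of due dates. The inequalities ensure that all of it is done on time. Since $t_e-Y_e(k)$ is non-negative and non-increasing, we may take
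\[
B_e(k)=\max\Big\{0,\ \max_{k'\ge k}\big(t_e+S(k')-\max\{0,\tau_{k'}-r_j\}\big)\Big\}.
\]
Here $B_e(0)\ge t_e$, and if $B_e(0)>t_e$ no profile extends.

If the lower end of $e$ is a machine, the same argument with time reversed gives the condition $t_e-Y_e(k)+S(k)\le C-\tau_k$ for all $k$. We take
\[
B_e(k)=\max\Big\{0,\ \max_{k'\le k}\big(t_e+S(k')-C+\tau_{k'}\big)\Big\}.
\]
Here $B_e(K)\ge t_e$, and if $B_e(K)>t_e$ no profile extends.

If neither failure ever occurs, the zero profiles of the fictitious edges extend, and (\ref{theta}) has a solution. Each edge takes $O(K)$ operations.

(c) Use the variables $x_{ij}=t_{ij}/p_{ij}$. If a job has a single finite processing time value, its length constraint can be checked directly. Otherwise its eligible machines $i,i'$ have $p_{ij}<p_{i'j}$, and the constraint is the lower bound
\[
x_{ij}\ge\frac{p_{i'j}-C}{p_{i'j}-p_{ij}} .
\]
Shift the variables by their positive lower bounds, and add slack variables for the machines. The result is a system (\ref{LF}) with at most two non-zero entries per column. V\'egh \cite{vegh} proved that the feasibility of such systems can be decided in strongly polynomial time.\eop

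\section{Concluding remarks}

Without release times the scheduling stage needs only matchings, and with two release times a given makespan is tested by one flow computation. With three release times this test is equivalent to linear feasibility under linear time reductions, already for simple distributions. The distribution stage is equivalent to linear feasibility under strongly polynomial reductions, with no release times at all.

These statements about running time are relative to linear programming. They do not exclude fast combinatorial algorithms, but any such algorithm would apply to every linear program. Corollary \ref{prec} holds unconditionally.

Our reductions use an unbounded number of machines, and Theorem \ref{A} uses jobs with three parts. We leave open whether the scheduling stage has a direct combinatorial solution for a fixed number $m\ge3$ of machines, or for distributions with at most two parts per job.

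\end{document}
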